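# Exact recovery and optimal rates for support vector data description of smooth reachable sets

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how tightly hard-margin Support Vector Data Description (SVDD) can describe a possibly nonconvex compact set in $\mathbb R^n$, $n\ge2$, using a Matérn kernel of integer Sobolev order $s>n/2+1$. If the boundary is of class $C^\alpha$ with $\alpha>2s-1$, the SVDD of the set equals the set for every sufficiently small bandwidth. The threshold $2s-1$ cannot be lowered. We then consider a Lipschitz system with $m$ inputs whose reachable set at time $T$ has a $C^\alpha$ boundary, $1<\alpha<2s-1$, observed through $N$ independent trajectories under a standard sampling condition. SVDD with a suitable bandwidth, followed by hole filling and a dilation, gives with high probability an over-approximation with Hausdorff error of order $(\log N/N)^{1/(mT+1+(n-1)/\alpha)}$. No estimator has a better worst-case rate, even if it sees all inputs and intermediate states. The constants come from a compactness argument and are not explicit.**

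## I. Introduction

A safety property can be verified by enclosing the reachable set of a system in a set that avoids all unsafe states. The enclosure must also be tight, since otherwise safe systems are rejected. Set propagation methods provide such enclosures when a model is available [1]. Without a model, they have to be inferred from trajectories.

Data-driven methods give different kinds of guarantees. Scenario optimization bounds the probability of the states that are missed [2]. Convex hulls of samples have second-order error bounds under smoothness conditions, but recover only the convex hull of the reachable set [3]. For the set itself, Liu et al. [4] show that, for autonomous systems, the cloud of endpoints has Hausdorff error of order $N^{-1/n}$ up to logarithms, and that this is optimal over a class of sets with corners.

Wang, Chen, Jungers and Yu [5] proposed to use SVDD [6], which encloses the data in the smallest ball of a feature space. This is a convex program, and yet it produces nonconvex sets. For finite-dimensional Lipschitz features and a regular sampling distribution, they show that enlarging the radius by a term of order $N^{-1/(2n)}$ gives an over-approximation with high probability. Their analysis does not bound the distance between this over-approximation and the true set. Even with unlimited data, the smallest ball in the feature space may describe a much larger set.

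We address this question of tightness for Matérn kernels of integer Sobolev order $s>n/2+1$ and sets with $C^\alpha$ boundary.

- For $\alpha>2s-1$, SVDD has no approximation error once the bandwidth is below a threshold depending on the geometry of the set. For every $\alpha<2s-1$, there is a set for which no bandwidth has this property (Theorem 2).
- At such a fixed bandwidth, samples that are spaced at distance $\ell$ along the boundary and lie within $O(\ell^{2s-1})$ of it determine the boundary to order $\ell^{2s-1}$. This estimate is local, so it also applies to the smooth parts of sets with corners (Theorem 1).
- For $1<\alpha<2s-1$ and a suitably decreasing bandwidth, SVDD with its shallow holes filled attains the minimax rate for reachable sets of Lipschitz systems, including the logarithm (Theorems 3–5). Without inputs, the rate is $(\log N/N)^{\alpha/(\alpha+n-1)}$.

The last rate is the classical minimax rate for smooth supports [7], [8], and densities that vanish at the boundary are treated in the plane in [9]. These works use estimators built for the purpose, such as piecewise polynomial fits. What is new here is that SVDD attains the optimal rate. For radial kernels, SVDD is equivalent to the one-class support vector machine [10]. Its soft-margin Gaussian version is known to estimate density level sets consistently as the bandwidth vanishes [11]. Fixed kernels can recover supports through a different, spectral estimator [12], and Christoffel functions give Hausdorff rates close to $N^{-1/(n+2)}$ [13]. We are not aware of an earlier exactness theorem or optimal Hausdorff rate for SVDD on smooth sets.

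Our proof treats SVDD as a higher-order obstacle problem, a type of problem studied in [14], for which no maximum principle is available. We use the compactness method of Avellaneda and Lin [15], in which an approximation is improved from scale to scale down to a microscopic length. Comparing a solution with a defining function times a polynomial follows De Silva and Savin [16]. A related heuristic scaling argument for the spacing of support vectors in two-class problems appears in [17].

Section II states the problem. Section III develops the results for compact sets, and Section IV applies them to reachability analysis and proves the lower bound. Section V gives two examples. The main technical estimate is proved in the Appendix.

**Notation.** Throughout, $n\ge2$ and $x=(x',x_n)\in\mathbb R^{n-1}\times\mathbb R$. The closed ball is $\mathbb B(x,r)$, and $\mathbb B_r:=\mathbb B(0,r)$. The Hausdorff distance is $d_H$. The signed distance to $\partial S$, positive inside $S$, is $d_S$. The norm of a polynomial is its largest absolute coefficient. We use the usual Hölder norms $C^\alpha$, with $C^\alpha:=C^{\alpha-1,1}$ for integer $\alpha$. Unnumbered positive constants $c,C$ may change from line to line.

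## II. Preliminaries and problem statement

Consider the unknown system

$$\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t)),\qquad \mathbf x(0)\in X_0\subset\mathbb R^n,\quad \mathbf u(t)\in U\subset\mathbb R^m. \tag{1}$$

The case $m=0$ stands for a system without inputs. Let $\mathcal R_t$ be the set of all possible values of $\mathbf x(t)$, and fix a horizon $T\ge1$. We generate $N$ trajectories, drawing all initial states and input values independently from distributions $\mathbb P_{X_0}$ on $X_0$ and $\mathbb P_U$ on $U$. The set of endpoints is denoted by $\omega_N(T)$. The following conditions correspond to the setting of [5].

**Assumption 1.** *The sets $X_0$ and $U$ are compact. There is $p>0$ such that $\mathbb P_{X_0}(\mathbb B(x,r))\ge pr^n$ and $\mathbb P_U(\mathbb B(u,r))\ge pr^m$ for all $x\in X_0$, $u\in U$ and $r\le1$.*

**Assumption 2.** *The map $f$ is $L$-Lipschitz on $(\mathcal R_0\cup\dots\cup\mathcal R_T)\times U$.*

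We seek a set that contains $\mathcal R_T$ and is as close to it as possible in Hausdorff distance. Smoothness is measured as follows.

**Definition 1.** *Let $\alpha>1$ and $\Lambda\ge1$. A boundary point $z$ of a compact set $S$ is $(\alpha,\Lambda)$-regular if, in some orthonormal coordinates centered at $z$,*

$$S\cap\mathbb B_{1/\Lambda}=\{x_n\ge\phi(x')\}\cap\mathbb B_{1/\Lambda},$$

*where $\phi(0)=0$, $\nabla\phi(0)=0$ and $\|\phi\|_{C^\alpha}\le\Lambda$. The inward unit normal at $z$ is denoted by $\nu_z$. A nonempty compact set $S\subset\mathbb B_\Lambda$ is $(\alpha,\Lambda)$-regular if all its boundary points are.*

Regular sets may be nonconvex, may be disconnected and may have cavities.

## III. Learning smooth compact sets

### A. Support vector data description

Fix an integer $s>n/2+1$ and put

$$k:=2s-1.$$

Let $K$ be the Matérn kernel with Fourier transform $(1+\|\xi\|^2)^{-s}$, which is the fundamental solution of $(1-\Delta)^s$. We use the following standard facts [18]. The kernel is positive, radial and of class $C^2$. Away from the origin it is smooth and has a negative radial derivative. The kernel and all its derivatives are $O(e^{-3\|x\|/4})$ at infinity. Finally, $K$ is the sum of a smooth function and a smooth multiple of $\|x\|^{2s-n}$ for odd $n$, or of $\|x\|^{2s-n}\log\|x\|$ for even $n$.

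The bilinear form of $(r^2-\Delta)^s$ is

$$\langle v,w\rangle_r:=\sum_{j=0}^s\binom sj r^{2(s-j)}\int\nabla^jv\cdot\nabla^jw .$$

With the inner product $\langle\cdot,\cdot\rangle_1$, the Sobolev space $H^s(\mathbb R^n)$ has reproducing kernel $K$. For a bandwidth $\sigma>0$, we take the feature map $\Phi(x):=K(\cdot-x/\sigma)$. Given a nonempty compact set $A$, the SVDD problem is

$$(c(A),\gamma(A)):=\arg\min_{c,\gamma}\ \gamma\qquad\text{s.t.}\quad\|\Phi(x)-c\|\le\gamma,\quad\forall x\in A, \tag{2}$$

and it defines the set

$$\mathcal S_\sigma(A):=\{x\in\mathbb R^n:\|\Phi(x)-c(A)\|\le\gamma(A)\}.$$

We first recall the dual description from [6], [10].

**Lemma 1.** *There is a finite measure $\mu\ge0$ such that $h_A(x):=\int K((x-y)/\sigma)\,d\mu(y)$ satisfies*

$$h_A\ge1\ \text{ on }A,\qquad \operatorname{supp}\mu\subset A\cap\{h_A=1\}, \tag{3}$$

*and $\mathcal S_\sigma(A)=\{h_A\ge1\}$.*

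*Proof:* Let $\pi$ minimize the norm of $c=\int\Phi\,d\pi$ among probability measures on $A$. Since $K>0$, we have $c\neq0$. Optimality gives $\langle c,\Phi(x)\rangle_1\ge\|c\|^2$ on $A$, with equality on $\operatorname{supp}\pi$. As $\|\Phi(x)\|^2=K(0)$, this inequality is equivalent to $\|\Phi(x)-c\|^2\le K(0)-\|c\|^2$. For any other center $\tilde c$,

$$\int\|\Phi-\tilde c\|^2d\pi=K(0)-\|c\|^2+\|c-\tilde c\|^2 .$$

Hence $c=c(A)$ and $\gamma(A)^2=K(0)-\|c\|^2$. Take $\mu=\pi/\|c\|^2$. □

For finite $A$, the weights $\pi$ solve a convex quadratic program over the simplex. The function $h_A$ may dip slightly below $1$ between samples that lie deep inside the unknown set. We therefore define the *filled description* $\widehat{\mathcal S}_\sigma(A)$ as the union of $\mathcal S_\sigma(A)$ and all connected components of $\{h_A<1\}$ on which $h_A>1/2$ everywhere. Filling creates no new boundary points.

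### B. The half-space and its perturbations

In this subsection $\sigma=1$. For a closed, possibly unbounded set $A$, we call $h_A=K*\mu$ a *potential* of $A$ if $\mu\ge0$ is a Radon measure and (3) holds.

**Lemma 2.** *(i) Every potential satisfies*

$$\|h_A\|_{C^2}\le C,\qquad \|h_A\|_{H^s(\mathbb B(x,1))}\le C,\qquad h_A(x)\le Ce^{-\operatorname{dist}(x,A)/2}$$

*for all $x$, where $C$ depends only on $n$ and $s$.*

*(ii) A closed set has at most one potential.*

*(iii) Let $A_i$ be compact, let $A$ be closed and nonempty, and suppose $\operatorname{dist}(\cdot,A_i)\to\operatorname{dist}(\cdot,A)$ locally uniformly. Then $A$ has a potential, and $h_{A_i}\to h_A$ in $C^1$ on compact sets.*

*Proof:* (i) If a unit ball $B$ contains a point $y\in\operatorname{supp}\mu$, then $1=h_A(y)\ge\mu(B)\min_{\mathbb B_2}K$. So all unit balls have uniformly bounded mass. Split $\mu$ over unit cubes and use the decay of $K$ and its derivatives, together with $K\in C^2\cap H^s$.

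(ii) Let $w=K*\mu_1-K*\mu_2$ be the difference of two potentials. By (3), $w\le0$ on $\operatorname{supp}\mu_1$ and $w\ge0$ on $\operatorname{supp}\mu_2$. Put $\zeta=\exp(-\varepsilon\sqrt{1+\|x\|^2})$. The bounds in (i) allow us to use $\zeta w$ as a test function, which gives

$$\langle w,\zeta w\rangle_1=\int\zeta w\,d(\mu_1-\mu_2)\le0 .$$

Since $|\nabla^j\zeta|\le C\varepsilon\zeta$ for $1\le j\le s$, the left side is at least $(1-C\varepsilon)\sum_{j\le s}\int\zeta|\nabla^jw|^2$. Taking $\varepsilon$ small yields $w=0$.

(iii) Along a subsequence, the measures $\mu_i$ converge vaguely to some $\mu$, and $h_{A_i}\to K*\mu$ in $C^1$ on compact sets. Every point of $A$ is a limit of points of $A_i$, and every point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_i$. Thus (3) passes to the limit. By (ii), the whole sequence converges. □

The next lemma shows that the boundary of a half-space carries positive dual mass, and that the potential crosses the level $1$ there with positive slope. Let

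$$\Pi:=\{x_n\ge0\},\qquad E(t):=\frac{(-1)^s|t|^k}{2\,k!},$$

so that $(-\partial_t^2)^sE$ is the Dirac mass at $0$.

**Lemma 3.** *The potential of $\Pi$ has the form $H(x_n)$. There are $a\in(0,1]$, $b_0>0$ and a polynomial $V$ of degree at most $k-1$ such that $H'>0$ on $(-\infty,a]$ and*

$$H(t)=1+tV(t)+b_0E(t)+O(|t|^{k+1})\qquad\text{as }t\to0. \tag{4}$$

*Proof:* The potential exists by Lemma 2(iii). By uniqueness, it is invariant under translations in $x'$. Hence $\mu=dx'\otimes\bar\mu$ and $H=\bar K*\bar\mu$, where $\bar K(t)=\int K(x',t)\,dx'$. The function $\bar K'$ is odd, and it is positive on $(-\infty,0)$.

Put $b_0=\bar\mu(\{0\})$. Every positive point of $\operatorname{supp}\bar\mu$ is a local minimum of $H$, so $H'$ vanishes there. For every $R>0$, it follows that

$$b_0H'(0)=\int_{[0,R]}H'\,d\bar\mu=\int_{[0,R]}\int_{(R,\infty)}\bar K'(t-u)\,d\bar\mu(u)\,d\bar\mu(t),$$

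because the integral over $[0,R]^2$ vanishes by antisymmetry. The support of $\bar\mu$ is unbounded, since $H\ge1$ on $[0,\infty)$. The right side is therefore positive for large $R$. This proves $b_0>0$ and $H'(0)>0$, and then $H(0)=1$ by (3).

We also have $H'>0$ on $(-\infty,0)$, and by continuity on $[0,a]$ for some $a$. Thus $H>1$ on $(0,a]$, and $\bar\mu$ has no mass there. Consequently $(1-\partial_t^2)^s(H-b_0E)$ is bounded near $0$, and so is the derivative of order $2s=k+1$ of $H-b_0E$. Taylor's formula gives (4). □

We call $A$ *$\eta$-flat* if $|\operatorname{dist}(x,A)-\operatorname{dist}(x,\Pi)|\le\eta$ on $\mathbb B_{1/\eta}$. Lemma 2(iii) implies that, for every $R$,

$$\sup\big\{\|h_A-H(x_n)\|_{C^1(\mathbb B_R)}:A\text{ compact and }\eta\text{-flat}\big\}\to0\quad\text{as }\eta\to0. \tag{5}$$

We need to turn this qualitative statement into an estimate of order $k$. Consider a polynomial

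$$\rho(x)=x_n-q(x'),\qquad \deg q\le k,\quad q(0)=0,\quad\nabla q(0)=0,\quad\|q\|\le1. \tag{6}$$

We say that $A$ *fits $\rho$ at scale $r$ with tolerance $e$* if:

- (F1) $\rho\ge-er^k$ on $A\cap\mathbb B_r$;
- (F2) every point of $\{\rho=0\}\cap\mathbb B_r$ is within distance $er$ of some $y\in A$ with $|\rho(y)|\le er^k$.

**Proposition 1.** *For each $\kappa\in(0,1]$ there are $\eta>0$ and $C$, depending only on $n,s,\kappa$, with the following property. Let $A$ be compact and $\eta$-flat, let $\rho$ be as in (6) with $\|q\|\le\eta$, and let $r_*>0$. If $A$ fits $\rho$ at every scale $r\in[r_*,1]$ with tolerance $\eta\,(r^\kappa+(r_*/r)^\kappa)$, then*

$$|h_A(0)-1|\le Cr_*^k .$$

The proof is given in the Appendix.

### C. Deterministic approximation and exact recovery

Fix $\alpha$ and $\Lambda$. A compact set $A\subset S$ is an *$(\ell,\delta)$-net* of $S$ if:

- (N1) every point of $S$ is within distance $\ell$ of $A$;
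- (N2) every point of $\partial S$ at distance at most $1/(2\Lambda)$ from an $(\alpha,\Lambda)$-regular point is within distance $\ell$ of some $y\in A$ with $d_S(y)\le\delta$.

The following theorem shows that the error of SVDD is governed by the depth $\delta$, which is much smaller than the spacing $\ell$.

**Theorem 1.** *Let $\alpha>1$ with $\alpha\ne k$. There are $c_0\in(0,1)$ and $C_0$, depending only on $n,s,\alpha,\Lambda$, such that the following holds. Let $A$ be an $(\ell,\delta)$-net of a compact set $S$, where*

$$0<\sigma\le c_0,\qquad 0<\ell\le c_0\sigma,\qquad \delta=\ell^k/\sigma^{k-1}\ge\ell^\alpha. \tag{7}$$

*(i) For each $(\alpha,\Lambda)$-regular point $z$ there is $t_z$ with $|t_z|\le C_0\delta$ such that, for $|t|\le a\sigma$,*

$$z+t\nu_z\in\mathcal S_\sigma(A)\iff t\ge t_z .$$

*(ii) If $S$ is $(\alpha,\Lambda)$-regular, then*

$$\{d_S>C_0\delta\}\subset\widehat{\mathcal S}_\sigma(A)\subset\{d_S\ge-C_0\delta\}, \tag{8}$$

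$$S\subset\widehat{\mathcal S}_\sigma(A)+\mathbb B_{2C_0\delta}\subset S+\mathbb B_{3C_0\delta}. \tag{9}$$

*Proof:* The last inequality in (7) is automatic when $\alpha>k$, so we may carry out the estimates with $\alpha\le k+1$. Put $\kappa=\min\{1,|\alpha-k|\}$ and take $\eta$ from Proposition 1.

(i) Use the coordinates of Definition 1 at $z$, and divide all lengths by $\sigma$. The bandwidth becomes $1$, the spacing becomes $\bar\ell=\ell/\sigma$, and the depth becomes $\bar\ell^{\,k}$. The boundary becomes the graph of $\phi(\sigma x')/\sigma$. This function tends to zero on bounded sets as $\sigma\to0$, uniformly in $S$ and $z$. Together with (N1), this makes $A$ as flat as we wish when $c_0$ is small.

Let $q$ be the Taylor polynomial of this function at $0$ of degree $\lceil\alpha\rceil-1$. Then $\|q\|\le C\sigma$ and

$$|\phi(\sigma x')/\sigma-q(x')|\le C\sigma^{\alpha-1}\|x'\|^\alpha .$$

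Let $r\in[\bar\ell,1]$. On $S\cap\mathbb B_{4r}$ we have $\rho\ge-C\sigma^{\alpha-1}r^\alpha$, and on $\partial S\cap\mathbb B_{4r}$ we have $|\rho|\le C\sigma^{\alpha-1}r^\alpha$. Each point of $\{\rho=0\}\cap\mathbb B_r$ is within $C\sigma^{\alpha-1}r^\alpha$ of a point of $\partial S$. By (N2), the latter is within $\bar\ell$ of some $y\in A$ with $|\rho(y)|\le C(\sigma^{\alpha-1}r^\alpha+\bar\ell^{\,k})$. Hence $A$ fits $\rho$ at scale $r$ with tolerance

$$C\big(\sigma^{\alpha-1}r^{\alpha-k}+\bar\ell/r\big).$$

If $\alpha>k$, the first term in the bracket is at most $\sigma^{\alpha-1}r^\kappa$. If $\alpha<k$, then (7) gives $\sigma^{\alpha-1}\le\bar\ell^{\,k-\alpha}$, so this term is at most $(\bar\ell/r)^\kappa$. Proposition 1 therefore applies with $r_*=M\bar\ell$, for a large constant $M$ and small $c_0$. It gives

$$|h_A(z)-1|\le C\bar\ell^{\,k}. \tag{10}$$

By Lemma 2(i), we can fix $R\ge1$ such that every potential is at most $1/4$ at distance $R$ or more from its set. By (5) and Lemma 3, for small $c_0$,

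$$\partial_t\,h_A(z+t\nu_z)\ge c>0\ \text{ for }t\in[-R,a],\qquad h_A(z-R\nu_z)\le\tfrac12. \tag{11}$$

Combining (10) and (11), the function $t\mapsto h_A(z+t\nu_z)$ crosses the level $1$ exactly once on $[-R,a]$, at a point with $|t|\le C_0\bar\ell^{\,k}<a$. Since $\sigma\bar\ell^{\,k}=\delta$, this proves (i).

(ii) We stay in the rescaled units. Every point can be written as $x=z+d_S(x)\nu_z$, where $z$ is a nearest boundary point.

If $d_S(x)\le-R$, then $h_A(x)\le1/4$. If $-R<d_S(x)<-C_0\bar\ell^{\,k}$, then by (11) the segment from $x$ to $z-R\nu_z$ lies in $\{h_A<1\}$ and ends in $\{h_A\le1/2\}$. In both cases $x$ is outside the filled description.

If $C_0\bar\ell^{\,k}<d_S(x)\le a$, then $h_A(x)>1$. If $d_S(x)>a$ and $h_A(x)<1$, the component of $\{h_A<1\}$ containing $x$ cannot meet $\{d_S=a\}$, so it lies in $S$. By (N1) and Lemma 2(i), $h_A\ge1-C\bar\ell>1/2$ on $S$, so this component is filled. This proves (8).

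Return to the original units, and let $x=z+d_S(x)\nu_z$ with $0\le d_S(x)\le C_0\delta$. Since $|\phi(x')|\le C\|x'\|^{\min\{\alpha,2\}}$, the point $z+2C_0\delta\,\nu_z$ has $d_S>C_0\delta$ when $c_0$ is small. It is within $2C_0\delta$ of $x$, so (9) follows from (8). □

We can now identify the smoothness at which the robust problem, that is, Problem (2) with $A=S$, becomes exact.

**Theorem 2.** *(i) If $S$ is $(\alpha,\Lambda)$-regular with $\alpha>k$, then $\mathcal S_\sigma(S)=S$ for every $\sigma\le c_0$.*

*(ii) For every $\alpha\in(1,k)$ there is a convex set $S$, which is $(\alpha,\Lambda)$-regular for some $\Lambda$, such that $\mathcal S_\sigma(S)\ne S$ for every $\sigma>0$.*

*Proof:* (i) The set $S$ is an $(\ell,\delta)$-net of itself for all $\ell,\delta>0$. Letting $\ell\to0$ in (8) gives $\mathcal S_\sigma(S)\subset S$. The reverse inclusion follows from the constraints in (2).

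(ii) We may assume $k-1<\alpha<k$, so that $\alpha>2$. Let $\mathcal W(t)=\sum_{j\ge0}2^{-j\alpha}\cos(2^jt)$. Near the lowest point of the unit ball, add to the graph of its boundary a small multiple of $\mathcal W(x_1)$ times a smooth cutoff. We obtain a strictly convex set $S$ with $C^\alpha$ boundary, whose lowest point lies in the interior of the region where the cutoff equals $1$.

Suppose $\mathcal S_\sigma(S)=S$. Then $h_S=1$ on $\partial S$. The measure $\mu$ is not a single atom, since $h_S\ge1$ on $S$. As $K$ is radially decreasing, it follows that $\partial_nh_S>0$ at the lowest point, and hence nearby. The maximal function of the projection of $\mu$ onto $\mathbb R^{n-1}$ is finite almost everywhere. We can thus choose a nearby point $z\in\partial S$ with $\mu(\mathbb B(z,r))\le Cr^{n-1}$ for all $r$.

Fix $0<\tau<k-\alpha$. Up to a smooth function, $K(\cdot/\sigma)$ equals a function $K_0$ with $|\nabla^jK_0(x)|\le C\|x\|^{2s-n-j-\tau}$ on bounded sets. Subtract from $K_0(x-y)$ its Taylor polynomial in $x$ at $z$ of degree $k-1$, integrate against $d\mu(y)$, and put $r=\|x-z\|$. The region $\|y-z\|>2r$ contributes at most

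$$Cr^k\int_{\|y-z\|>2r}\|y-z\|^{1-n-\tau}d\mu(y)\le Cr^{k-\tau}.$$

In the remaining region, $K_0(x-y)$ and each Taylor term separately contribute $O(r^{k-\tau})$. So $h_S$ agrees with a polynomial up to $O(\|x-z\|^{k-\tau})$. Apply the implicit function theorem to this polynomial. The boundary graph, and hence $\mathcal W$ at $z_1$, then agrees with a polynomial to the same order.

Let $\psi$ be a Schwartz function whose Fourier transform is supported in $(1/2,2)$ and is nonzero at $1$. All its moments vanish, so

$$\int\mathcal W(z_1+2^{-j}u)\psi(u)\,du=O(2^{-j(k-\tau)}).$$

By the definition of $\mathcal W$, the modulus of this integral is a positive constant times $2^{-j\alpha}$. This is a contradiction. □

Some bound on the bandwidth is needed in (i). Indeed, $K$ is concave near the origin, so $\mathcal S_\sigma(S)$ contains the convex hull of $S$ when $\sigma$ is large.

### D. Probabilistic set over-approximations

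Let $\omega_N$ consist of $N\ge2$ independent samples from a distribution $\mathbb P_S$ on a compact set $S\subset\mathbb B_\Lambda$.

**Assumption 3.** *There are $D\ge n$ and $p_0>0$ such that $\mathbb P_S(\mathbb B(x,r))\ge p_0r^D$ for all $x\in S$ and $r\le1$.*

**Theorem 3.** *Suppose Assumption 3 holds. Let $\alpha>1$ with $\alpha\ne k$, let $\bar\alpha=\min\{\alpha,k\}$ and $\beta\in(0,1)$, and put*

$$\delta_N:=\Big(\frac{\log(N/\beta)}{N}\Big)^{\frac1{D-n+1+(n-1)/\bar\alpha}} .$$

*If $\alpha<k$, take $\sigma=\delta_N^{(k-\alpha)/(\alpha(k-1))}$. If $\alpha>k$, take any fixed $\sigma\le c_0$. There is $C_1$, depending only on $n,s,\alpha,\Lambda,D,p_0$, and on $\sigma$ in the second case, such that the following holds whenever $\delta_N\le1/C_1$. With probability at least $1-\beta$, the conclusions of Theorem 1 hold for $A=\omega_N$ with a deterministic $\delta\le C_1\delta_N$.*

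*Proof:* Take $\ell=B\delta_N^{1/\bar\alpha}$ with a constant $B\ge1$, and $\delta=\ell^k/\sigma^{k-1}$. In the first case,

$$\delta=B^k\delta_N\ge\ell^\alpha,\qquad \ell/\sigma=B\,\delta_N^{(\alpha-1)/(\alpha(k-1))}.$$

In the second case, $\delta=B^k\sigma^{1-k}\delta_N$. In both cases, (7) and $\delta\le\ell/4$ hold once $\delta_N$ is small.

Choose an $\ell/2$-dense subset of $S$, and an $\ell/2$-dense subset of the part of $\partial S$ concerned by (N2), each with at most $C\ell^{-n}$ points. To a point of the first subset, attach the ball of radius $\ell/2$ around it. Its probability is at least $c\ell^D$.

For a point $z$ of the second subset, $\partial S\cap\mathbb B(z,\ell/4)$ is a piece of a Lipschitz graph. It therefore contains at least $c(\ell/\delta)^{n-1}$ points at mutual distances at least $3\delta$. Attach to $z$ the union of the balls of radius $\delta$ around these points.

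Every attached set has probability at least

$$c\,\ell^{n-1}\delta^{D-n+1}\ge cB\log(N/\beta)/N .$$

If each of them contains a sample, then $\omega_N$ is an $(\ell,\delta)$-net and Theorem 1 applies. Since $\ell\ge1/(2N)$, the probability of failure is at most $CN^n(\beta/N)^{cB}$. This is at most $\beta$ when $B$ is large. □

For $\alpha>k$, the set $\widehat{\mathcal S}_\sigma(\omega_N)$ is computed with a kernel that depends on neither $N$ nor $D$.

## IV. Data-driven reachability analysis

We now apply Theorem 3 to the endpoints of System (1).

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\mathcal R_T$ is $(\alpha,\Lambda)$-regular, with $\alpha\ne k$. Choose $\sigma$ as in Theorem 3 with $D=n+mT$, so that*

$$\delta_N=\Big(\frac{\log(N/\beta)}N\Big)^{\frac1{mT+1+(n-1)/\bar\alpha}} .$$

*There is $C$, depending only on $n,m,T,s,\alpha,\Lambda,L,p$, and on $\sigma$ if $\alpha>k$, such that for $\delta_N\le1/C$, with probability at least $1-\beta$,*

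$$\mathcal R_T\subset\widehat{\mathcal S}_\sigma(\omega_N(T))+\mathbb B_{C\delta_N}\subset\mathcal R_T+\mathbb B_{2C\delta_N}.$$

*Proof:* By Assumption 2 and induction on $t$, there is $L_T\ge1$ such that changing the initial state and each input by at most $r/L_T$, within $X_0$ and $U$, changes the endpoint by at most $r$. By Assumption 1 and independence, the endpoint distribution satisfies Assumption 3 on $\mathcal R_T$ with $D=n+mT$ and $p_0=p^{T+1}L_T^{-D}$. Apply Theorem 3, (8) and (9). □

Given any $\alpha>1$, we can choose $s$ with $k>\alpha$ and take $\beta=1/N$. The next theorem shows that the resulting rate cannot be improved, even with much more information about each trajectory.

**Theorem 5.** *Let $\alpha>1$, and let $X_0$ and $U$ be unit balls with uniform distributions. There are constants $L,\Lambda,c$, depending only on $n,m,T,\alpha$, with the following property. Let $\mathcal F$ be the class of systems that satisfy Assumption 2 and whose set $\mathcal R_T$ is $(\alpha,\Lambda)$-regular. For any estimators $\widehat{\mathcal R}_N$ based on all states and inputs of the $N$ trajectories,*

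$$\lim_{N\to\infty}\ \sup_{f\in\mathcal F}\ \mathbb P\Big\{d_H(\widehat{\mathcal R}_N,\mathcal R_T)\ge c\Big(\frac{\log N}N\Big)^{\frac1{mT+1+(n-1)/\alpha}}\Big\}=1 .$$

*Proof:* Let $f_0(x,u)=(2-\|u\|)x$ and $R=2^T$, so that $\mathcal R_t=\mathbb B_{2^t}$. The direction of the endpoint is uniform and independent of its norm. The norm exceeds $R-\delta$ only if $\|\mathbf x(0)\|\ge1-\delta$ and $\|\mathbf u(t)\|\le\delta$ for all $t<T$. This has probability at most $C\delta^{mT+1}$.

Let $\delta=\ell^\alpha$ be small. Choose $J\ge\ell^{1-n}/C$ disjoint caps of radius $\ell$ on the unit sphere. In the $j$th cap, take a smooth bump $\psi_j$ with values in $[0,1]$, equal to $1$ at the center, whose derivatives of order $i$ are $O(\ell^{-i})$. For $\tau\in\{0,1\}^J$, put $\psi_\tau=\sum_j\tau_j\psi_j$ and

$$\Psi_\tau(x)=x+\min\{\delta,(\|x\|-R+\delta)_+\}\;\psi_\tau\Big(\frac x{\|x\|}\Big)\frac x{\|x\|},\qquad f_\tau=\Psi_\tau\circ f_0 .$$

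The maps $\Psi_\tau$ are uniformly Lipschitz because $\delta\le\ell$, and they act only at the last step. The reachable set of $f_\tau$ is star-shaped with radial function $R+\delta\psi_\tau$, which is uniformly bounded in $C^\alpha$. So all $f_\tau$ belong to $\mathcal F$ for suitable $L$ and $\Lambda$. Looking at the tip of a bump shows that distinct $\tau$ give reachable sets at Hausdorff distance at least $\delta$.

A trajectory depends on $\tau_j$ only if its endpoint under $f_0$ has norm above $R-\delta$ and direction in the $j$th cap. These $J$ events are disjoint and have a common probability

$$p_*\le C\delta^{mT+1+(n-1)/\alpha}.$$

Let $\delta$ be twice the threshold in the statement. Then $J$ grows at least like a fixed power of $N$, so $J(1-p_*)^N\to\infty$ if $c$ is small.

Let $Z$ be the number of these events that occur for none of the $N$ trajectories. The corresponding indicators are negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ=J(1-p_*)^N$. Hence $Z\to\infty$ in probability.

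Now draw $\tau$ uniformly at random. Condition on the initial states, the inputs, and the entries $\tau_j$ whose event occurs. The data are then fixed, and $2^Z$ values of $\tau$ remain equally likely. At most one of them gives a reachable set at distance less than $\delta/2$ from the estimate. The average probability of an error below $\delta/2$ is thus at most $\mathbb E\,2^{-Z}$, which tends to zero. □

Smoothness of the boundary therefore reduces the contribution of the state dimension to the exponent from $n$ to $1+(n-1)/\alpha$. The term $mT$ is unavoidable for Lipschitz dynamics under this sampling scheme.

## V. Examples

First, let $m=0$, let $f$ be a $C^\infty$ diffeomorphism, such as the time-one map of a smooth complete flow, and sample a ball $X_0$ uniformly. The set $\mathcal R_T$ has a smooth boundary, although it may be far from convex. For $n=3$ and $s=4$, the kernel is the common Matérn-$5/2$ kernel

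$$K(x)\propto\big(1+\|x\|+\|x\|^2/3\big)e^{-\|x\|},$$

and $k=7$. For every sufficiently small fixed bandwidth, the robust problem returns $\mathcal R_T$ exactly. Theorem 4 gives an error of order $(\log N/N)^{7/9}$, compared with $(\log N/N)^{1/3}$ for the cloud of endpoints. In any dimension the exponent is $(2s-1)/(2s+n-2)$, which approaches $1$ as $s$ grows. The constants and the admissible bandwidths depend on $s$ and on the geometry of $\mathcal R_T$.

Second, consider the disturbed LaSalle system used in [5],

$$f(x,u)=\Big(-\frac{x_2}{1+x_1^2},\ \frac{0.9\,x_1}{1+x_2^2}+u\Big),\qquad X_0=\mathbb B_1,\quad U=[-0.1,0.1],$$

with uniform sampling. The endpoint map is rational and has full rank at the origin, hence on a dense subset of $X_0\times U^T$. So $\mathcal R_T$ is semialgebraic and is the closure of its interior. Its boundary consists of finitely many points and analytic arcs. Every point of these open arcs is regular for every $\alpha$, with some $\Lambda$. Even if $\mathcal R_T$ has corners, Theorem 3 and Theorem 1(i) show that the unmodified SVDD boundary passes, with high probability, within $O(\delta_N)$ of each such point. Here the constant and the bandwidth threshold depend on the point.

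## VI. Conclusions

For Matérn kernels of integer order $s>n/2+1$, we have shown that SVDD at small bandwidths reproduces every compact set whose boundary has Hölder smoothness above $2s-1$, and that this threshold is sharp. For Lipschitz systems whose reachable set has boundary smoothness strictly between $1$ and $2s-1$, the filled description with a tuned bandwidth is minimax optimal. The borderline case $\alpha=2s-1$, non-integer orders and Gaussian kernels are not covered. Explicit values of $c_0$ and $C_0$ would be needed to turn Theorem 4 into a numerical safety certificate.

## Appendix

### Proof of Proposition 1

We use a standard energy inequality. If $\zeta$ is a smooth cutoff with values in $[0,1]$, $w\in H^s_{\rm loc}$ and $0\le r\le1$, then

$$\langle w,\zeta^{2s}w\rangle_r\ge c\,\|\zeta^sw\|_{H^s}^2-C\|w\|^2_{L^2(\operatorname{supp}\zeta)} . \tag{12}$$

To see this, let $I_j=\|\zeta^j\nabla^jw\|_{L^2(\operatorname{supp}\zeta)}$. The Leibniz rule bounds the left side from below by $I_s^2-C\sum_{i<j\le s}I_iI_j$, and gives $\|\zeta^sw\|_{H^s}\le C\sum_jI_j$. Integration by parts gives $I_j^2\le CI_{j-1}(I_j+I_{j+1})$ for $0<j<s$. Hence $I_j\le\varepsilon I_s+C_\varepsilon I_0$ for all $j<s$ and $\varepsilon>0$, and (12) follows.

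The first lemma describes the limit problem at small scales.

**Lemma 4.** *There is $C_2=C_2(n,s)\ge1$ with the following property. Let $W\in H^s(\mathbb B_{1/2})$ satisfy $|W|\le1$, $W=0$ on $\{x_n=0\}$, and $x_n\Delta^sW=0$ in the sense of distributions. Then there are a polynomial $P$ of degree at most $k-1$ and a number $b'$ with $\|P\|+|b'|\le C_2$ and*

$$|W(x)-x_nP(x)-b'E(x_n)|\le C_2\|x\|^{k+1}\quad\text{on }\mathbb B_{1/4}.$$

*Proof:* The equation means that $(-\Delta)^sW=G(x')\otimes\delta_0(x_n)$ for a distribution $G$, where $\delta_0$ is the Dirac mass. Mollify $W$ in the variables $x'$, and let $w$ be any derivative of the result in these variables. Then $(-\Delta)^sw$ is a measure on $\{x_n=0\}$, and $w$ vanishes there. So $\langle w,\zeta^{2s}w\rangle_0=0$.

Applying (12) repeatedly on shrinking balls and removing the mollification, we bound all $x'$-derivatives of $W$ in $H^s(\mathbb B_{2/5})$. All derivatives of $G$ are then locally bounded in $H^{-s}$. Hence $G$ is smooth on $\{\|x'\|\le1/3\}$, with bounds depending only on $n$, $s$ and the order of the derivative.

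Let $\widetilde W=W-G(x')E(x_n)$. The function $(-\Delta)^s\widetilde W$ is a combination of derivatives of $G$ multiplied by derivatives of $E$ of order at most $2s-2$, so it is Lipschitz. Interior Schauder estimates bound the derivatives of $\widetilde W$ up to order $2s=k+1$ on $\mathbb B_{1/4}$. Since $\widetilde W$ vanishes on $\{x_n=0\}$, its Taylor polynomial of degree $k$ at the origin has the form $x_nP$. Take $b'=G(0)$. □

We regard $V$ from Lemma 3 as a polynomial on $\mathbb R^n$ in the variable $x_n$, and note that $V(0)=H'(0)>0$. Let $b_*=\frac12\min\{b_0,V(0)\}$. A pair $(v,b)$ is *admissible* if $v$ is a polynomial of degree at most $k-1$ and $\|v-V\|+|b-b_0|\le b_*$. In that case $v(0)\ge b_*$ and $b\ge b_*$. For $\rho$ as in (6), put

$$g_{v,b}:=1+\rho v+bE(\rho).$$

**Lemma 5.** *Let $\theta=1/(4C_2)$. There is $\bar\varepsilon=\bar\varepsilon(n,s)\in(0,1)$ with the following property. Let $0<\varepsilon\le\bar\varepsilon$ and $0<r\le\varepsilon^2$. Suppose that a compact set $A$ fits $\rho$ at scale $r$ with tolerance $\varepsilon^2$, that $(v,b)$ is admissible, and that*

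$$|h_A-g_{v,b}|\le\varepsilon r^k\quad\text{on }\mathbb B_r .$$

*Then there is a pair $(v^+,b^+)$ with $\deg v^+\le k-1$, $\|v^+-v\|+|b^+-b|\le C_2\varepsilon$ and*

$$|h_A-g_{v^+,b^+}|\le\tfrac\varepsilon2(\theta r)^k\quad\text{on }\mathbb B_{\theta r}.$$

*Proof:* Suppose the statement fails along a sequence with $\varepsilon\to0$, whose index we omit. Write $g=g_{v,b}$ and define

$$w(x)=\frac{(h_A-g)(rx)}{\varepsilon r^k},\qquad\tilde\rho(x)=\frac{\rho(rx)}r .$$

Then $|w|\le1$ on $\mathbb B_1$, and $\tilde\rho\to x_n$ with all derivatives.

*Step 1: the equation for $w$.* We have $(1-\Delta)^sh_A=\mu$. By the chain rule, $(1-\Delta)^sg$ equals $b\|\nabla\rho\|^{2s}\delta_0(\rho)$ plus a function that is uniformly bounded on $\mathbb B_1$. Since $2s=k+1$, rescaling gives

$$(r^2-\Delta)^sw=\varepsilon^{-1}(\tilde\mu-\lambda)+F\quad\text{on }\mathbb B_1 . \tag{13}$$

Here $\tilde\mu(B)=r^{1-n}\mu(rB)$ and $|F|\le Cr/\varepsilon\le C\varepsilon$. The measure $\lambda$ lives on the graph $\{\tilde\rho=0\}$, and its density with respect to $dx'$ is between $b_*$ and $C$. Testing (13) with a fixed smooth cutoff gives $\tilde\mu(\mathbb B_{3/4})\le C$.

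*Step 2: one-sided bounds.* For small $r$, on $\mathbb B_r$ the function $g-1$ equals $\rho$ times a factor between $b_*/2$ and $C$. On $\operatorname{supp}\mu\cap\mathbb B_r$ we have $h_A=1$. So (F1) and the hypothesis on $h_A-g$ give, respectively,

$$w\le C\varepsilon\quad\text{and}\quad|\tilde\rho|\le C\varepsilon r^{k-1}\qquad\text{on }\operatorname{supp}\tilde\mu\cap\mathbb B_1 . \tag{14}$$

Since $h_A\ge1$ on $A$, (F2) shows that every point of $\{\tilde\rho=0\}\cap\mathbb B_{3/4}$ is within $\varepsilon^2$ of a point where $w\ge-C\varepsilon$.

*Step 3: the energy estimate.* Let $\zeta$ be a cutoff supported in $\mathbb B_{3/4}$ and equal to $1$ on $\mathbb B_{1/2}$. Put $X=\|\zeta^sw\|_{H^s}$. Because $s>n/2+1$, the Lipschitz constant of $\zeta^{2s}w$ is at most $CX$. By Step 2,

$$\zeta^{2s}w\ge-C\varepsilon-C\varepsilon^2X\quad\text{on }\{\tilde\rho=0\}.$$

Writing $-w=-|w|+2w_-$, we obtain

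$$-\frac1\varepsilon\int\zeta^{2s}w\,d\lambda\le-\frac1\varepsilon\int\zeta^{2s}|w|\,d\lambda+C+C\varepsilon X .$$

By (14), $\varepsilon^{-1}\int\zeta^{2s}w\,d\tilde\mu\le C$. We test (13) with $\zeta^{2s}w$ and use (12) to get

$$cX^2+\frac1\varepsilon\int\zeta^{2s}|w|\,d\lambda\le C+C\varepsilon X .$$

Therefore

$$X\le C,\qquad\int\zeta^{2s}|w|\,d\lambda\le C\varepsilon. \tag{15}$$

*Step 4: the limit.* By (15), a subsequence of $w$ converges uniformly on $\mathbb B_{1/2}$ to some $W\in H^s(\mathbb B_{1/2})$ with $|W|\le1$. The density of $\lambda$ is at least $b_*$, so (15) also forces $W=0$ on $\{x_n=0\}$.

Test (13) with $\tilde\rho\varphi$, where $\varphi$ is smooth and supported in the interior of $\mathbb B_{1/2}$. The term with $\lambda$ vanishes, the term with $\tilde\mu$ is $O(r^{k-1})$ by (14), and the term with $F$ is $O(\varepsilon)$. In the limit, $x_n\Delta^sW=0$.

Take $P$ and $b'$ from Lemma 4, and set

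$$v^+(x)=v(x)+\varepsilon r^{k-1}P(x/r),\qquad b^+=b+\varepsilon b' .$$

Since $\deg P\le k-1$ and $r\le1$, we have $\|v^+-v\|+|b^+-b|\le C_2\varepsilon$. Moreover,

$$\frac{(h_A-g_{v^+,b^+})(rx)}{\varepsilon r^k}=w-\tilde\rho P-b'E(\tilde\rho)\ \longrightarrow\ W-x_nP-b'E(x_n)$$

uniformly on $\mathbb B_\theta$. The limit is at most $C_2\theta^{k+1}=\theta^k/4$ in absolute value. So the conclusion holds far along the subsequence, which is a contradiction. □

We can now prove Proposition 1. Let $\vartheta=\max\{1/2,\theta^{\kappa/2}\}$, and choose $\varepsilon_*>0$ with

$$2\varepsilon_*\le\bar\varepsilon,\qquad \frac{2C_2\varepsilon_*}{1-\vartheta}\le b_* .$$

By (4), we can fix $r_0\le\varepsilon_*^2$ such that

$$|H(t)-1-tV(t)-b_0E(t)|\le\tfrac12\varepsilon_*r_0^k\qquad\text{for }|t|\le r_0 .$$

By (5) and $\|q\|\le\eta$, we can then fix $\eta\le\varepsilon_*^2$ such that

$$|h_A-g_{V,b_0}|\le\varepsilon_*r_0^k\quad\text{on }\mathbb B_{r_0}. \tag{16}$$

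If $r_*>r_0$, the proposition follows from the boundedness of $h_A$. Otherwise, put $r_j=\theta^jr_0$, let $J$ be the last index with $r_J\ge r_*$, and define

$$\varepsilon_j=\varepsilon_*\big(\vartheta^j+\vartheta^{J-j}\big),\qquad0\le j\le J .$$

These numbers satisfy $\varepsilon_j\le\bar\varepsilon$, $\varepsilon_{j+1}\ge\varepsilon_j/2$ and $C_2\sum_j\varepsilon_j\le b_*$. They also satisfy

$$\varepsilon_j^2\ge\varepsilon_*^2\big(\theta^{\kappa j}+\theta^{\kappa(J-j)}\big)\ge\max\big\{r_j,\ \eta\,(r_j^\kappa+(r_*/r_j)^\kappa)\big\}.$$

Starting from (16), we can therefore apply Lemma 5 successively with $(r,\varepsilon)=(r_j,\varepsilon_j)$ for $j=0,\dots,J-1$. The pairs remain admissible, because their total displacement from $(V,b_0)$ is at most $b_*$. We arrive at a pair $(v,b)$ with $|h_A-g_{v,b}|\le\varepsilon_Jr_J^k$ on $\mathbb B_{r_J}$. Since $g_{v,b}(0)=1$ and $r_J<r_*/\theta$, we conclude that $|h_A(0)-1|\le\theta^{-k}r_*^k$. □

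## References

[1] M. Althoff, G. Frehse, and A. Girard. Set propagation techniques for reachability analysis. *Annual Review of Control, Robotics, and Autonomous Systems*, 4:369–395, 2021.

[2] A. Devonport and M. Arcak. Estimating reachable sets with scenario optimization. In *Learning for Dynamics and Control*, pages 75–84, 2020.

[3] T. Lew, R. Bonalli, L. Janson, and M. Pavone. Estimating the convex hull of the image of a set with smooth boundary: error bounds and applications. arXiv:2302.13970, 2023.

[4] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. Fundamental limits of sampling-based reachability: geometry and flow distortion. arXiv:2610.40473, 2026.

[5] Z. Wang, B. Chen, R. M. Jungers, and L. Yu. Data-driven reachability analysis of Lipschitz nonlinear systems via support vector data description. In *62nd IEEE Conference on Decision and Control*, 2023.

[6] D. M. J. Tax and R. P. W. Duin. Support vector data description. *Machine Learning*, 54:45–66, 2004.

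[7] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[8] E. Mammen and A. B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *The Annals of Statistics*, 23(2):502–524, 1995.

[9] W. Härdle, B. U. Park, and A. B. Tsybakov. Estimation of non-sharp support boundaries. *Journal of Multivariate Analysis*, 55(2):205–218, 1995.

[10] B. Schölkopf, J. C. Platt, J. Shawe-Taylor, A. J. Smola, and R. C. Williamson. Estimating the support of a high-dimensional distribution. *Neural Computation*, 13(7):1443–1471, 2001.

[11] R. Vert and J.-P. Vert. Consistency and convergence rates of one-class SVMs and related algorithms. *Journal of Machine Learning Research*, 7:817–854, 2006.

[12] E. De Vito, L. Rosasco, and A. Toigo. Learning sets with separating kernels. *Applied and Computational Harmonic Analysis*, 37(2):185–217, 2014.

[13] M. T. Vu, F. Bachoc, and E. Pauwels. Rate of convergence for geometric inference based on the empirical Christoffel function. arXiv:1910.14458, 2019.

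[14] L. A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Annali della Scuola Normale Superiore di Pisa*, 6(1):151–184, 1979.

[15] M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Communications on Pure and Applied Mathematics*, 40(6):803–847, 1987.

[16] D. De Silva and O. Savin. A note on higher regularity boundary Harnack inequality. *Discrete and Continuous Dynamical Systems*, 35(12):6155–6163, 2015.

[17] J. Paccolat, S. Spigler, and M. Wyart. How isotropic kernels perform on simple invariants. *Machine Learning: Science and Technology*, 2:025020, 2021.

[18] N. Aronszajn and K. T. Smith. Theory of Bessel potentials. I. *Annales de l'Institut Fourier*, 11:385–475, 1961.
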